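\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,natbib,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Qh}{\widehat{Q}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Adv}{Adv}

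\title{A Johnson--Lindenstrauss lemma\\ for blurred total variation distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The blurred total variation (TV) distance compares two distributions after Gaussian noise is added to both. Unlike TV, it can be bounded from samples without assumptions, but the bounds are informative only when the data have low effective dimension. For data on a linear subspace, Hore and Barber showed that the distance can be computed inside the subspace, and they asked about manifolds and about projections of general data. In this work, we determine how many dimensions blurred TV needs. For any $n$ points, a single random linear map into $O(\epsilon^{-2}\log^2 n)$ dimensions preserves blurred TV between all pairs of distributions on those points, at all bandwidths, up to an additive error $\epsilon$ and an arbitrarily small fixed relative change in bandwidth. In the worst case no map, linear or not, can do better, even though $O(\log n)$ dimensions preserve the Euclidean distances. For $r$-dimensional manifolds of bounded geometry, the answer is of order $r^2$ rather than $r$. For a fixed pair of distributions, no change in bandwidth is needed, and the distributions need only lie near the set in question. As a consequence, we show that blurred TV between any two distributions for which similarity can be certified from $n$ samples is captured in $O(\log^2 n)$ dimensions.
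\end{abstract}

\noindent\textbf{Keywords:} Dimension reduction, random projection, blurred TV distance, Gaussian mixtures, manifolds, distribution-free inference.

\section{Introduction}\label{sec:intro}

Suppose that $P$ and $Q$ are distributions on $\R^d$, with $d$ large, and that we wish to certify from independent samples of sizes $n$ and $m$ that they are close. A \emph{distribution-free upper confidence bound} (DF-UCB) on a distance $D$, at level $1-\alpha$, is a possibly randomized statistic $\hat U$ with $\PP\{D(P,Q)\le\hat U\}\ge1-\alpha$ for all $P,Q$. \citet{HB} showed that every DF-UCB on the total variation (TV) distance is trivial for continuous distributions. They also constructed nontrivial bounds on the \emph{blurred TV distance}
\[
\dtv^h(P,Q):=\dtv\bigl(P\ast\cN(0,h^2I),\,Q\ast\cN(0,h^2I)\bigr),
\]
which measures how well any test can tell $P$ from $Q$ at resolution $h$. The map $h\mapsto\dtv^h(P,Q)$ is continuous and nonincreasing, and runs from $\dtv(P,Q)$ to $0$ \citep[Propositions 2.1 and 2.2]{HB}.

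Inference on blurred TV suffers from a curse of dimensionality. However, if $P$ and $Q$ lie on an $r$-dimensional subspace, then $\dtv^h(P,Q)$ equals the blurred TV between their images in $\R^r$ \citep[Theorem 4.2]{HB}. Hore and Barber ask whether this result extends to distributions on or near a manifold. They also propose studying blurred TV on low-dimensional projections or functions of high-dimensional data. Both questions lead to the same problem: \emph{into how few dimensions can data be mapped without changing blurred TV?}

To make this precise, let $\cP(T)$ be the set of distributions on a closed set $T\subseteq\R^d$, and let $fP$ denote the law of $f(X)$ when $X\sim P$.

\begin{definition}[Embedding for blurred TV]\label{def:embedding}
Let $\eta,\epsilon\ge0$. A measurable map $f:T\to\R^k$ is an \emph{$(\eta,\epsilon)$-embedding} of a family $\mathcal F\subseteq\cP(T)$ if, for all $P,Q\in\mathcal F$ and all $h>0$,
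\[
\dtv^{(1+\eta)h}(P,Q)-\epsilon\;\le\;\dtv^h(fP,fQ)\;\le\;\dtv^{h/(1+\eta)}(P,Q)+\epsilon .
\]
\end{definition}

If $\mathcal F$ consists of the point masses and $\epsilon=0$, this says exactly that $f$ changes Euclidean distances by a factor of at most $1+\eta$. The lemma of \citet{JL} achieves this for $n$ points in $O(\eta^{-2}\log n)$ dimensions. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Logarithmic dimension is impossible}

Blurred TV depends only on the weights of the atoms and the distances between them. One might therefore expect $O(\log n)$ dimensions to suffice here too. This is false, even for nonlinear maps, and even if the bandwidth may be doubled or halved.

\begin{theorem}\label{thm:lower}
Suppose $n^{-1/4}\le\epsilon\le c$, and let $T=\{0,e_1,\dots,e_n\}\subseteq\R^n$. There is a family of at most $n^2+2$ distributions on $T$ such that every $(1,\epsilon)$-embedding of this family into $\R^k$ has
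\[
k\ge\frac{c\log^2 n}{\epsilon^2}.
\]
\end{theorem}

To see where the square comes from, let $U$ be uniform on $e_1,\dots,e_n$ and let $h^{-2}$ be a small multiple of $\log n$. After blurring, $U$ is indistinguishable from $\delta_0$, because the one shifted coordinate is lost among the others. In $\R^k$, the squared norm exposes the difference: in units of $h^2$, it increases by order $\log n$, against fluctuations of order $\sqrt k$. The proof shows that no embedding can avoid this by moving the points closer together.

\subsection{A Johnson--Lindenstrauss lemma for blurred TV}

Our main result shows that this lower bound is attained. From now on, $G$ denotes a $k\times d$ matrix with independent $\cN(0,1/k)$ entries.

\begin{theorem}\label{thm:JL}
Let $T\subseteq\R^d$ be any set of $n\ge2$ points, and let $\eta,\epsilon\in(0,1]$. If
\[
k\ge\frac{C\log^2n}{\eta\,\epsilon^2},
\]
then with probability at least $1-1/n$, the map $G$ is an $(\eta,\epsilon)$-embedding of all of $\cP(T)$. If $k\ge C\epsilon^{-3}\log^{5/2}n$, then with the same probability it is a $(0,\epsilon)$-embedding of $\cP(T)$.
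\end{theorem}

In other words, one linear map preserves the TV distance between every pair of spherical Gaussian mixtures with centers in $T$ and a common variance. The components may overlap arbitrarily. The weights and the variance may be chosen after $G$ has been seen.

\paragraph{Prior work on dimension reduction.}
\citet{Dasgupta} used projection to $O(\log n)$ dimensions to learn mixtures of $n$ well-separated Gaussians, where only the separation has to be preserved. Euclidean distances can also be preserved on general sets \citep{Gordon} and on manifolds \citep{BW}, and \citet{LN} proved that the Johnson--Lindenstrauss dimension is optimal. \citet{MS} approximate $L_1$ distances between mixtures by sketching the densities, which does not give a low-dimensional representation of the data. Convergence of empirical measures in blurred TV is studied by \citet{Goldfeld}. To our knowledge, no earlier result preserves TV between overlapping mixtures in a dimension polylogarithmic in the number of components.

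Our proofs use several existing ideas. Distortion over the convex hull of the chord directions comes from work on terminal embeddings \citep{MMMR,NN}. We combine it with a version of the information--estimation identity of \citet{GSV}, applied along an interpolating path of the kind used by \citet{AL} to compare entropies. The result for a fixed pair uses the two-block argument of \citet{Nussbaum} from the theory of asymptotic equivalence; see \citet{Reiss} and \citet{Meister} for regression with random design. The two detection bounds behind Theorem~\ref{thm:lower} are classical \citep{IS}.

\subsection{Our contributions}
\begin{itemize}
\item We prove an \textbf{embedding theorem that holds uniformly over all distributions on an arbitrary set}, together with a lower bound against arbitrary maps. For fixed $\eta$, the optimal dimension is of order $\epsilon^{-2}\log^2n$ for $n$ points, and $\epsilon^{-2}r^2$ for $r$-dimensional manifolds of bounded geometry.
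\item For a fixed pair of distributions, we remove the change of bandwidth and allow the distributions to lie only near the set. This answers the manifold question of \citet{HB}. It also identifies $\epsilon^{-2}(\log^2n+\log N)$ as the optimal dimension for $N\ge n$ mixtures with $n$ components each.
\item We show that a DF-UCB on blurred TV can be computed from $O(\log^2(n+m))$ random linear features. Conversely, averaging blurred TV over random projections to $C\log n$ or more dimensions saves at most a polynomial in sample size.
\end{itemize}

\subsection{Organization of the paper}
Section~\ref{sec:uniform} gives the uniform theorem for general sets and applies it to manifolds. Section~\ref{sec:pair} treats a fixed pair of distributions, and Section~\ref{sec:inference} gives the consequences for distribution-free inference. Section~\ref{sec:discussion} describes what remains open. The proofs are in the appendix.

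\section{Embedding all distributions on a set}\label{sec:uniform}

In this section, we extend Theorem~\ref{thm:JL} to arbitrary sets, with $\log n$ replaced by a measure of intrinsic dimension.

\subsection{The chord dimension}

We write $\xi$ for a standard Gaussian vector of the appropriate dimension.

\begin{definition}[Chord dimension]
For a set $T$ with at least two points, define
\[
S_T:=\Bigl\{\frac{x-x'}{\|x-x'\|}:x,x'\in T,\ x\ne x'\Bigr\},\qquad
\kappa(T):=\E\sup_{u\in S_T}\langle\xi,u\rangle^2 .
\]
\end{definition}

Up to an additive error of $1$, this is the squared Gaussian width of $S_T$, the quantity that governs the preservation of Euclidean distances \citep{Gordon}. It is at least $1$, is unchanged by dilations of $T$, and equals $r$ for an $r$-dimensional subspace.

Let $\B_r$ be the closed unit ball of $\R^r$, and let $K\ge1$. We call $M=\bigcup_{j=1}^J\Phi_j(\B_r)$ a \emph{$(J,K)$-regular $r$-dimensional manifold} if each $\Phi_j:\B_r\to\R^d$ is differentiable with
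\[
\|\Phi_j(x)-\Phi_j(x')\|\ge\frac{\|x-x'\|}K,\quad \|D\Phi_j(x)\|_{\rm op}\le K,\quad\|D\Phi_j(x)-D\Phi_j(x')\|_{\rm op}\le K\|x-x'\|,
\]
and any two points of $M$ within distance $1/K$ lie in a common patch $\Phi_j(\B_r)$. Every smooth compact submanifold without boundary is regular for some $J$ and $K$.

\begin{proposition}\label{prop:kappa}
In any ambient dimension, and for $r\ge1$:
\begin{enumerate}[label=(\roman*)]
\item if $T$ has $n$ points, then $\kappa(T)\le1+4\log n$;
\item if $T$ lies in a union of $J$ affine subspaces of dimension $r$, then $\kappa(T)\le C(r+\log J)$;
\item if $T$ is a $(J,K)$-regular $r$-dimensional manifold, then $\kappa(T)\le C(r\log(2K)+\log J)$.
\end{enumerate}
\end{proposition}

\subsection{Uniform validity across distributions and bandwidths}

\begin{theorem}\label{thm:uniform}
Fix a closed set $T\subseteq\R^d$ with $\kappa=\kappa(T)$, and fix $k\ge1$ and $t\ge0$. With probability at least $1-3e^{-t^2}$, both of the following hold:
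\begin{enumerate}[label=(\roman*)]
\item for every $\eta\in(0,1]$, the map $G$ is an $(\eta,\epsilon)$-embedding of $\cP(T)$ with
$\displaystyle\epsilon=C\,\frac{\kappa+t\sqrt\kappa}{\sqrt{\eta k}}$;
\item the map $G$ is a $(0,\epsilon)$-embedding of $\cP(T)$ with
$\displaystyle\epsilon=C\Bigl(\frac{\kappa^{3/2}(\kappa+t^2)}{k}\Bigr)^{1/3}$.
\end{enumerate}
\end{theorem}

Pairs of distributions on $n$ points have about $2n$ free parameters, far too many for a union bound when $k$ is polylogarithmic in $n$. The theorem instead follows from a deterministic criterion, which applies to any linear map and also controls mutual information $\mathrm I(\cdot\,;\cdot)$.

\begin{proposition}\label{prop:deterministic}
Let $A:\R^d\to\R^k$ be linear, and suppose that for some $\gamma\in(0,1/2]$,
\begin{equation}\label{eq:hull}
\bigl|\|Av\|-\|v\|\bigr|\le\gamma\qquad\text{for all }v\in\conv(S_T).
\end{equation}
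Let $\bar\kappa=\max\{\kappa(T),\kappa(AT)\}$, $\eta\in(0,1]$ and $\epsilon=24\gamma\sqrt{\bar\kappa/\eta}$. Then:
\begin{enumerate}[label=(\roman*)]
\item $A$ is an $(\eta,\epsilon)$-embedding of $\cP(T)$;
\item for any $h>0$ and any random pair $(W,X)$ independent of $\xi$, with $X$ taking finitely many values in $T$,
\[
\mathrm I\bigl(W;X+(1+\eta)h\xi\bigr)-\epsilon^2\le \mathrm I(W;AX+h\xi)\le \mathrm I\bigl(W;X+\tfrac{h}{1+\eta}\xi\bigr)+\epsilon^2 .
\]
\end{enumerate}
\end{proposition}

The idea is to observe noisy versions of both $X$ and $AX$, and to move the signal gradually from one to the other. The rate at which a smoothed version of TV changes is determined by $\|Av\|^2-\|v\|^2$, where $v$ is the posterior covariance between $X$ and the label indicating $P$ or $Q$. The vector $v$ depends on $P$, $Q$ and $A$ in a complicated way. But it is always an average of chords between posterior samples, and these chords have length $O(h\sqrt{\bar\kappa})$ in mean square. Condition~\eqref{eq:hull} therefore controls it for all $P$ and $Q$ at once.

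\subsection{Blurred TV on a manifold}

For a subspace of dimension $r$, blurred TV needs only $r$ dimensions. For a curved manifold, it can need order $r^2$.

\begin{corollary}\label{cor:manifold}
Let $M$ be a $(J,K)$-regular $r$-dimensional manifold and let $\eta,\epsilon\in(0,1]$. Then $\cP(M)$ has a linear $(\eta,\epsilon)$-embedding into dimension
\[
k\le\frac{C\,(r\log(2K)+\log J)^2}{\eta\,\epsilon^2}.
\]
Conversely, there is an absolute constant $K_0$ with the following property. Whenever $2^{-(r-1)/4}\le\epsilon\le c$, there is a $(1,K_0)$-regular $r$-dimensional manifold $M$ such that every $(1,\epsilon)$-embedding of $\cP(M)$ into $\R^k$ has $k\ge cr^2/\epsilon^2$.
\end{corollary}

\section{Embedding a fixed pair of distributions}\label{sec:pair}

Data rarely lie exactly on a low-dimensional set. In this section, $P$ and $Q$ are arbitrary, but are fixed before $G$ is drawn. In this setting the bandwidth need not change at all.

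\begin{theorem}\label{thm:pair}
Fix any distributions $P,Q$ on $\R^d$, any $h>0$, and any closed set $T\subseteq\R^d$ with at least two points. Define
\[
s:=\kappa(T)+\frac{\E_{X\sim P}\dist(X,T)^2+\E_{Y\sim Q}\dist(Y,T)^2}{h^2}.
\]
Then for all $k\ge1$ and $t\ge0$, with probability at least $1-8e^{-t^2}$,
\[
\bigl|\dtv^h(GP,GQ)-\dtv^h(P,Q)\bigr|\le C\,\frac{s+t}{\sqrt k}.
\]
\end{theorem}

Taking $T$ to be a manifold gives the extension of \citet[Theorem 4.2]{HB} that they asked for. The map does not depend on $T$, so the manifold need not be known. Their bound for subspaces requires residuals much smaller than $h$. Here, residuals as large as $h\sqrt{\kappa(T)}$ cost only a constant factor.

The tail bound also settles the case of finitely many mixtures. Let $k^*(n,N,\epsilon)$ be the smallest $k$ such that every family of at most $N$ distributions, each with at most $n$ atoms and in any ambient dimension, has a $(0,\epsilon)$-embedding into $\R^k$.

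\begin{corollary}\label{cor:family}
If $N\ge n$ and $n^{-1/10}\le\epsilon\le c$, then
\[
c\,\frac{\log^2n+\log N}{\epsilon^2}\le k^*(n,N,\epsilon)\le C\,\frac{\log^2n+\log N}{\epsilon^2}.
\]
The upper bound holds, with a linear map, for all $n,N\ge2$ and $\epsilon\in(0,1]$.
\end{corollary}

\section{Distribution-free inference after projection}\label{sec:inference}

\subsection{A DF-UCB from projected data}

The empirical distributions $\Ph_n$ and $\Qh_m$ have at most $n+m$ atoms in total, whatever $P$ and $Q$ may be. Theorem~\ref{thm:pair} therefore applies to them without any assumption.

\begin{theorem}\label{thm:ucb}
Fix $d,k,n,m\ge1$, $h>0$ and $\alpha\in(0,1)$, and draw $G$ independently of the data. Then
\[
\hat U:=\dtv^h(G\Ph_n,G\Qh_m)+\sqrt{\frac{\log(2/\alpha)}2\Bigl(\frac1n+\frac1m\Bigr)}+C\,\frac{\log(n+m)+\sqrt{\log(16/\alpha)}}{\sqrt k}
\]
is a DF-UCB at level $1-\alpha$ on the unprojected distance $\dtv^h$.
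\end{theorem}

With probability at least $1-\alpha/2$, this exceeds the full-data bound of \citet[Theorem 3.1]{HB}, taken at level $1-\alpha/2$, by at most twice the last term.

\subsection{Does random projection remove the curse of dimensionality?}

A natural way to define blurred TV on projections is to average over them:
\[
\dtv^{h,k}(P,Q):=\E\,\dtv^h(GP,GQ),\qquad\dtv^{h,\infty}:=\dtv^h .
\]
We say that $P$ is \emph{$(n,\epsilon)$-certifiable} for a distance $D$ if some DF-UCB on $D$ at level $3/4$ satisfies $\PP\{\hat U\le\epsilon\}\ge1/2$ when both samples have size $n$ and come from $P$. The DF-UCB may be tailored to $P$.

\begin{theorem}\label{thm:certifiable}
Fix $n\ge2$, $h>0$ and $8\log(16n^2)\le k_0\le\infty$. Suppose $P$ is $(n,\epsilon)$-certifiable for $\dtv^{h,k_0}$. Then:
\begin{enumerate}[label=(\roman*)]
\item some set $T$ of at most $16n^2$ points satisfies $\PP_{X\sim P}\{\dist(X,T)^2>32h^2\log(16n^2)\}\le\epsilon+1/n$;
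\item $\E\,\dtv^h(\Ph_{n'},P)\le\epsilon+2/n$ for all $n'\ge n^C$;
\item if $Q$ is also $(n,\epsilon)$-certifiable for $\dtv^{h,k_0}$, then for every $k\ge1$,
\[
\E\bigl|\dtv^h(GP,GQ)-\dtv^h(P,Q)\bigr|\le4\epsilon+\frac4n+\frac{C\log n}{\sqrt k}.
\]
\end{enumerate}
\end{theorem}

By part (ii), whenever the projected distance can be certified from $n$ samples, the plug-in bound certifies the original distance from polynomially many. Part (iii), with $k_0=\infty$, is a converse to the results above. Low-dimensional structure need not be assumed, since the existence of an informative certificate already implies that order $\log^2n$ dimensions capture blurred TV.

\section{Discussion}\label{sec:discussion}

We have shown that blurred TV admits linear dimension reduction, and that in the worst case it needs the square of the dimension needed for Euclidean distances. This extends the subspace theorem of \citet{HB} to manifolds and other sets. It also shows that random projection to these dimensions compresses the data but leaves the inference problem essentially unchanged.

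One case is not resolved. If all distributions on $n$ points must be preserved with no change in bandwidth, our results place the optimal dimension, for fixed $\epsilon$, between $\log^2n$ and $\log^{5/2}n$. We have also not optimized the constants, which would be necessary before using Theorem~\ref{thm:ucb} in practice. Finally, our proofs are specific to Gaussian blurring, and Theorem~\ref{thm:certifiable} does not address projections that are optimized rather than random.

\begin{thebibliography}{99}
\bibitem[Aishwarya and Li(2024)]{AL} Aishwarya, G. and D. Li (2024). The Kneser--Poulsen phenomena for entropy. arXiv preprint.
\bibitem[Baraniuk and Wakin(2009)]{BW} Baraniuk, R. and M. Wakin (2009). Random projections of smooth manifolds. \emph{Found. Comput. Math.} 9, 51--77.
\bibitem[Dasgupta(1999)]{Dasgupta} Dasgupta, S. (1999). Learning mixtures of Gaussians. In \emph{FOCS}.
\bibitem[Goldfeld et~al.(2020)]{Goldfeld} Goldfeld, Z., K. Greenewald, J. Niles-Weed, and Y. Polyanskiy (2020). Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Trans. Inform. Theory} 66, 4368--4391.
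\bibitem[Gordon(1988)]{Gordon} Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}. Springer.
\bibitem[Guo et~al.(2005)]{GSV} Guo, D., S. Shamai, and S. Verd\'u (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 1261--1282.
\bibitem[Hore and Barber(2026)]{HB} Hore, R. and R. F. Barber (2026). Distribution-free certificate of similarity between distributions with blurred total variation distance. arXiv:2602.05862.
\bibitem[Ingster and Suslina(2003)]{IS} Ingster, Y. and I. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem[Johnson and Lindenstrauss(1984)]{JL} Johnson, W. and J. Lindenstrauss (1984). Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 189--206.
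\bibitem[Larsen and Nelson(2017)]{LN} Larsen, K. G. and J. Nelson (2017). Optimality of the Johnson--Lindenstrauss lemma. In \emph{FOCS}.
\bibitem[Liaw et~al.(2017)]{LMPV} Liaw, C., A. Mehrabian, Y. Plan, and R. Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}. Springer.
\bibitem[Mahabadi et~al.(2018)]{MMMR} Mahabadi, S., K. Makarychev, Y. Makarychev, and I. Razenshteyn (2018). Nonlinear dimension reduction via outer bi-Lipschitz extensions. In \emph{STOC}.
\bibitem[Mahalanabis and \v{S}tefankovi\v{c}(2008)]{MS} Mahalanabis, S. and D. \v{S}tefankovi\v{c} (2008). Approximating $L_1$-distances between mixture distributions using random projections. arXiv:0804.1170.
\bibitem[Meister(2011)]{Meister} Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. \emph{Ann. Statist.} 39, 1471--1495.
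\bibitem[Narayanan and Nelson(2019)]{NN} Narayanan, S. and J. Nelson (2019). Optimal terminal dimensionality reduction in Euclidean space. In \emph{STOC}.
\bibitem[Nussbaum(1996)]{Nussbaum} Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24, 2399--2430.
\bibitem[Rei\ss(2008)]{Reiss} Rei\ss, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. \emph{Ann. Statist.} 36, 1957--1982.
\bibitem[Vershynin(2018)]{Vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{thebibliography}

\appendix

\section{Proofs of results from Section~\ref{sec:intro}}

We first collect some elementary facts. Let $\varphi_x$ be the density of $\cN(x,I)$. Then
\begin{equation}\label{eq:gauss}
\dtv(\varphi_x,\varphi_y)\le\frac{\|x-y\|}{\sqrt{2\pi}},\qquad\int\sqrt{\varphi_x\varphi_y}=e^{-\|x-y\|^2/8},\qquad\int\frac{\varphi_x\varphi_y}{\varphi_z}=e^{\langle x-z,y-z\rangle}.
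\end{equation}
For nonnegative functions $f_i$ and $g_j$, subadditivity of the minimum in each argument gives
\begin{equation}\label{eq:overlap}
\int\min\Bigl\{\sum_if_i,\sum_jg_j\Bigr\}\le\sum_{i,j}\int\sqrt{f_ig_j}.
\end{equation}
If $g_1,\dots,g_L$ are pairwise independent and identically distributed random functions, then for any $z$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:average}
\E\int\Bigl|\frac1L\sum_{j=1}^Lg_j-\E g_1\Bigr|\le\Bigl(\frac1L\,\E\int\frac{g_1^2}{\varphi_z}\Bigr)^{1/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}: the lower bound on the dimension}

By choosing $c$ small, we may assume that $n$ is large and $\epsilon$ is small. Choose a prime $p\in[n/2,n]$ and index the first $p$ basis vectors by $\mathbb Z_p$. Set
\[
h^{-2}=\tfrac18\log p,\qquad L=\lfloor p^{1/256}\rfloor,\qquad\ell=\log(L/4),
\]
so that $\ell\ge\max\{1,c\log n\}$. The family consists of $\delta_0$ and
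\[
U=\frac1p\sum_{i\in\mathbb Z_p}\delta_{e_i},\qquad U_{a,b}=\frac1L\sum_{j=1}^L\delta_{e_{a+jb}}\quad(a,b\in\mathbb Z_p).
\]
Let $f$ be a $(1,\epsilon)$-embedding of this family into $\R^k$.

\paragraph{Distances before and after embedding.}
By \eqref{eq:gauss}, the $\chi^2$-divergence between $U$ and $\delta_0$, both blurred at bandwidth $h/2$, is $(e^{4/h^2}-1)/p\le p^{-1/2}$. Hence
\[
\dtv^{2h}(U,\delta_0)\le\dtv^{h/2}(U,\delta_0)\le\tfrac12p^{-1/4}\le\epsilon .
\]
By \eqref{eq:gauss} and \eqref{eq:overlap}, $1-\dtv^{2h}(U_{a,b},\delta_0)\le\sqrt L\,e^{-1/(32h^2)}\le p^{-1/512}$. The triangle inequality then gives $\dtv^{2h}(U_{a,b},U)\ge1-p^{-1/512}-\epsilon$. By Definition~\ref{def:embedding},
\begin{equation}\label{eq:two}
\dtv^h(fU,f\delta_0)\le2\epsilon,\qquad\dtv^h(fU_{a,b},fU)\ge\tfrac34\quad\text{for all }a,b.
\end{equation}

\paragraph{Half of the points stay far from the origin.}
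Let $y_i=(f(e_i)-f(0))/h$, and let $\beta$ be the fraction of indices $i\in\mathbb Z_p$ with $\|y_i\|^2>\ell$. Set $g_i=0$ for these indices and $g_i=\varphi_{y_i}$ for the others, so that $\int g_i^2/\varphi_0\le e^\ell$. Draw $(a,b)$ uniformly from $\mathbb Z_p^2$. The indices $a+jb$, for $1\le j\le L$, are then uniform and pairwise independent. We apply \eqref{eq:average} to the functions $g_{a+jb}$ and bound the omitted components by their mass. This gives
\[
\tfrac34\le\E\,\dtv^h(fU_{a,b},fU)\le\beta+\tfrac12\sqrt{e^\ell/L}=\beta+\tfrac14 ,
\]
so $\beta\ge1/2$.

\paragraph{Testing with the squared norm.}
Let $V_\lambda$ be noncentral $\chi^2$ with $k$ degrees of freedom and noncentrality $\lambda$. This variable is stochastically increasing in $\lambda$, so $D(z):=\PP\{V_\ell>z\}-\PP\{V_0>z\}$ is nonnegative. Apply the first bound in \eqref{eq:two} to the event $\{y:\|y-f(0)\|^2>h^2z\}$. This gives $\beta D(z)\le2\epsilon$, and hence $D(z)\le4\epsilon$ for every $z$.

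The first three cumulants of $V_\lambda$ are $k+\lambda$, $2(k+2\lambda)$ and $8(k+3\lambda)$. Therefore $\int D(z)\,dz=\ell$, and
\[
\int(z-k)^2D(z)\,dz=\frac{\E(V_\ell-k)^3-\E(V_0-k)^3}{3}=\ell\tau^2,\qquad\tau^2:=2k+8+4\ell+\frac{\ell^2}3 .
\]
Chebyshev's inequality for the density $D/\ell$ gives
\[
\tfrac34\ell\le\int_{|z-k|\le2\tau}D(z)\,dz\le16\epsilon\tau .
\]
Thus $2k+13\ell^2\ge\tau^2\ge\ell^2/(22\epsilon)^2$. For small $\epsilon$ this implies $k\ge c\ell^2/\epsilon^2$, which completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:JL}: finite sets}
Apply Theorem~\ref{thm:uniform} with $t^2=\log(3n)$, and bound $\kappa(T)$ by Proposition~\ref{prop:kappa}(i). \hfill$\square$

\section{Proofs of results from Section~\ref{sec:uniform}}\label{app:uniform}

We use two published results on Gaussian matrices. The first is Gaussian concentration \citep[Chapter 5]{Vershynin}: if $\Lambda$ is $L$-Lipschitz in the Frobenius norm, then
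\begin{equation}\label{eq:conc}
\PP\bigl\{\Lambda(G)>\E\Lambda(G)+Lt\sqrt{2/k}\bigr\}\le e^{-t^2}.
\end{equation}
The second is the matrix deviation inequality (\citealp{LMPV}; \citealp[Section 9.1]{Vershynin}): for any $V\subseteq\B_d$, with probability at least $1-2e^{-t^2}$,
\begin{equation}\label{eq:deviation}
\sup_{v\in V}\bigl|\|Gv\|-\|v\|\bigr|\le\frac{C}{\sqrt k}\Bigl(\E\sup_{v\in V}|\langle\xi,v\rangle|+t\Bigr).
\end{equation}

We also fix notation for this appendix and the next. Given $P$ and $Q$, let $\sigma$ be a uniform random sign, and draw $X$ from $P$ if $\sigma=1$ and from $Q$ otherwise. For an observation $Z$, define
\[
\Adv(Z):=\E\bigl|\E[\sigma\mid Z]\bigr|=\sup_{|g|\le1}\E[\sigma g(Z)].
\]
This is the TV distance between the two conditional laws of $Z$ given $\sigma$. It changes by at most $2\delta$ if the joint law of $(\sigma,Z)$ changes by $\delta$ in TV. For a matrix $A$, let
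\[
F(A):=\Adv(AX+\xi)=\dtv^1(AP,AQ),\qquad\Sigma(A):=\E\Cov(X\mid AX+\xi).
\]
Thus $\tr\Sigma(A)$ is the least mean squared error for estimating $X$ from $AX+\xi$. The matrix $\Sigma(aA)$ is nonincreasing in $a\ge0$, because the observation for a smaller $a$ can be simulated from that for a larger one.

\subsection{Proof of Proposition~\ref{prop:kappa}: bounds on the chord dimension}

Let $w=\E\sup_{u\in S_T}\langle\xi,u\rangle$. The set $S_T$ is symmetric and the supremum is $1$-Lipschitz in $\xi$, so the Gaussian Poincar\'e inequality gives $\kappa(T)\le w^2+1$. In case (i), $w^2\le2\log|S_T|\le4\log n$.

For the other cases, we bound the covering number of $S_T$ at each scale $\rho\le1$; the claims then follow from Dudley's entropy integral. In case (ii), $S_T$ lies in $J^2$ subspaces of dimension at most $2r+1$, so the covering number is at most $J^2(3/\rho)^{2r+1}$.

In case (iii), a chord within one patch points in the direction of
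\[
\frac{\Phi_j(x)-\Phi_j(x')}{\|x-x'\|}=\int_0^1D\Phi_j\bigl(x'+\theta(x-x')\bigr)u\,d\theta,\qquad u=\frac{x-x'}{\|x-x'\|}.
\]
This vector has norm at least $1/K$ and is a $CK$-Lipschitz function of $(x,x',u)\in\B_r^3$. Any other chord $\Phi_i(x)-\Phi_j(x')$ has norm at least $1/K$ and is a $CK$-Lipschitz function of $(x,x')$. The map $v\mapsto v/\|v\|$ is $2K$-Lipschitz on $\{\|v\|\ge1/K\}$. Hence the covering number is at most $2J^2(CK^2/\rho)^{3r}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:uniform}: the uniform embedding theorem}

Let $\gamma=C(\sqrt\kappa+t)/\sqrt k$, as in Lemma~\ref{lem:random} below. If $\gamma>1/2$, both claims are trivial once their constants are large enough. Otherwise, we work on the event of that lemma. Part (i) then follows from Proposition~\ref{prop:deterministic}, with $\bar\kappa\le16\kappa$.

For part (ii), we claim that for all $P,Q\in\cP(T)$, $h>0$ and $\eta\in(0,1]$,
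\begin{equation}\label{eq:modulus}
0\le\dtv^h(P,Q)-\dtv^{(1+\eta)h}(P,Q)\le12\eta\sqrt\kappa .
\end{equation}
By the reductions at the start of Appendix~\ref{app:deterministic}, we may take $h=1$ and $P,Q$ finitely supported. Lemma~\ref{lem:ls} gives $\tr\Sigma(aI)\le8\kappa/a^2$. Lemma~\ref{lem:perturb}, applied to $I$ and $I/(1+\eta)$, bounds the difference by $\eta(\sqrt{16\kappa}+\sqrt{64\kappa})$. This proves \eqref{eq:modulus}.

Combining \eqref{eq:modulus} with part (i), we obtain
\[
|\dtv^h(GP,GQ)-\dtv^h(P,Q)|\le C\sqrt\kappa\,\bigl(\gamma/\sqrt\eta+\eta\bigr).
\]
The choice $\eta=\gamma^{2/3}$ completes the proof. \hfill$\square$

\begin{lemma}\label{lem:random}
Suppose $\gamma:=C(\sqrt{\kappa(T)}+t)/\sqrt k\le1/2$, where $C\ge1$ is the constant in \eqref{eq:deviation}. With probability at least $1-3e^{-t^2}$, the matrix $G$ satisfies \eqref{eq:hull} and $\kappa(GT)\le16\kappa(T)$.
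\end{lemma}
\begin{proof}
Passing to the convex hull does not change the supremum of a linear function. So \eqref{eq:hull} follows from \eqref{eq:deviation} with $V=\conv(S_T)$.

Next let $\Lambda(G)=(\E_\xi\sup_{u\in S_T}\langle G^\top\xi,u\rangle^2)^{1/2}$. This is a seminorm bounded by $\|G\|_{\rm F}$, so it is $1$-Lipschitz. Given $\xi$, the vector $G^\top\xi$ has law $\cN(0,k^{-1}\|\xi\|^2I)$, and hence $\E\Lambda(G)^2=\kappa(T)$. By \eqref{eq:conc}, with probability at least $1-e^{-t^2}$,
\[
\Lambda(G)\le\sqrt{\kappa(T)}+t\sqrt{2/k}\le2\sqrt{\kappa(T)}.
\]
Finally, \eqref{eq:hull} gives $\|Gu\|\ge1/2$ on $S_T$, so $\kappa(GT)\le4\Lambda(G)^2$.
\end{proof}

\begin{lemma}\label{lem:ls}
Write $X=\tilde X+R$, where $(\tilde X,R)$ takes finitely many values and $\tilde X\in T$. If $\|Au\|\ge a>0$ for all $u\in S_T$, then there is a function $\hat X$ of $AX+\xi$, taking finitely many values in $T$, with
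\[
\E\|\hat X-\tilde X\|^2\le8a^{-2}\bigl(\kappa(AT)+\E\|AR\|^2\bigr).
\]
\end{lemma}
\begin{proof}
Let $\hat X$ minimize $\|AX+\xi-Ax\|$ over the possible values $x$ of $\tilde X$, and let $\Delta=\hat X-\tilde X$. Comparing with $x=\tilde X$ gives $\|A\Delta\|^2\le2\langle\xi+AR,A\Delta\rangle$. Hence
\[
a\|\Delta\|\le\|A\Delta\|\le2\sup_{u\in S_{AT}}\langle\xi,u\rangle+2\|AR\|.
\]
Now square and take expectations.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $P,Q$ be finitely supported. For matrices $A,A'$ of the same size, and $H=A-A'$,
\[
|F(A)-F(A')|\le\sqrt{\tr\bigl(H\,\Sigma(A/\sqrt2)\,H^\top\bigr)}+\sqrt{\tr\bigl(H\,\Sigma(A'/\sqrt2)\,H^\top\bigr)}.
\]
\end{lemma}
\begin{proof}
For $j=1,2$, let $Z_j=AX/\sqrt2+\xi_j$ and $Z_j'=A'X/\sqrt2+\xi_j$, with independent noise vectors $\xi_1,\xi_2$. By sufficiency, $F(A)=\Adv(Z_1,Z_2)$ and $F(A')=\Adv(Z_1',Z_2')$.

Let $\bar X=\E[X\mid Z_1]$. Subtracting $H\bar X/\sqrt2$ from $Z_2$ is an invertible transformation of $(Z_1,Z_2)$, and turns $Z_2$ into $Z_2'+H(X-\bar X)/\sqrt2$. Conditioning on $(\sigma,X,Z_1)$ and using \eqref{eq:gauss}, we obtain
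\[
|\Adv(Z_1,Z_2)-\Adv(Z_1,Z_2')|\le\E\|H(X-\bar X)\|\le\sqrt{\tr\bigl(H\,\Sigma(A/\sqrt2)\,H^\top\bigr)}.
\]
The same argument, with $\bar X=\E[X\mid Z_2']$, compares $(Z_1,Z_2')$ with $(Z_1',Z_2')$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:deterministic}: the deterministic criterion}\label{app:deterministic}

The hypotheses are unchanged by dilating $T$, so it suffices to prove each inequality at one bandwidth. We may also assume that $P$ and $Q$ are finitely supported. Indeed, such distributions are weakly dense in $\cP(T)$, linear maps preserve weak convergence, and weak convergence implies convergence in blurred TV by Scheff\'e's lemma.

Part (i) thus reduces to showing $F(A_1)\le F(A_0)+\epsilon$ in the two cases
\[
(A_0,A_1)=\bigl((1+\eta)I,\,A\bigr)\qquad\text{and}\qquad(A_0,A_1)=\bigl((1+\eta)A,\,I\bigr).
\]
In either case, if $v\in\rho\conv(S_T)$ for some $\rho\ge0$, then \eqref{eq:hull} gives $\|A_1v\|\le\|A_0v\|/(1+\eta)+\gamma\rho$. Since $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$, it follows that
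\begin{equation}\label{eq:quadratic}
\|A_1v\|^2-\|A_0v\|^2\le2\gamma^2\rho^2/\eta\qquad\text{for all }v\in\rho\conv(S_T).
\end{equation}

\paragraph{The interpolating path.}
For $\theta\in[0,1]$, consider the observation
\[
Z_\theta=\bigl(\sqrt{1-\theta}\,A_0X+\xi_0,\ \sqrt\theta\,A_1X+\xi_1\bigr).
\]
One of its two components has the form $bX+\xi$ or $bAX+\xi$ with $b^2\ge1/2$. Since $\|Au\|\ge1/2$ on $S_T$, Lemma~\ref{lem:ls} applies to that component with $R=0$ and $a^2=1/8$. Let $(\sigma',X')$ be a conditionally independent copy of $(\sigma,X)$ given $Z_\theta$. Then
\begin{equation}\label{eq:replica}
\E\|X-X'\|^2=2\,\E\|X-\E[X\mid Z_\theta]\|^2\le128\bar\kappa .
\end{equation}

\paragraph{Proof of part (i).}
Define
\[
\mu_\theta=\E[\sigma\mid Z_\theta],\qquad v_\theta=\Cov(\sigma,X\mid Z_\theta)=\E\Bigl[\frac{\sigma-\sigma'}2(X-X')\Bigm|Z_\theta\Bigr].
\]
The set $\conv(S_T)$ is convex and symmetric, so $v_\theta\in\rho_\theta\conv(S_T)$ with $\rho_\theta=\E[\|X-X'\|\mid Z_\theta]$. By \eqref{eq:replica}, $\E\rho_\theta^2\le128\bar\kappa$.

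Let $\phi(x)=\sqrt{x^2+\epsilon^2/4}$, so that $|x|\le\phi(x)\le|x|+\epsilon/2$ and $0\le\phi''\le2/\epsilon$. The function $\Psi(\theta)=\E\phi(\mu_\theta)$ is continuous on $[0,1]$. For $\theta\in(0,1)$, Lemma~\ref{lem:derivative} below and \eqref{eq:quadratic} give
\[
\Psi'(\theta)=\tfrac12\,\E\Bigl[\phi''(\mu_\theta)\bigl(\|A_1v_\theta\|^2-\|A_0v_\theta\|^2\bigr)\Bigr]\le\frac2\epsilon\cdot\frac{128\gamma^2\bar\kappa}{\eta}\le\frac\epsilon2 .
\]
Therefore $F(A_1)=\E|\mu_1|\le\Psi(1)\le\Psi(0)+\epsilon/2\le F(A_0)+\epsilon$.

\paragraph{Proof of part (ii).}
For a bounded random vector $V$, \citet{GSV} prove that
\[
\frac{d}{da}\mathrm I(V;\sqrt aV+\xi)=\tfrac12\,\E\bigl\|V-\E[V\mid\sqrt aV+\xi]\bigr\|^2 .
\]
We apply this to each component of $Z_\theta$, conditionally on the other, in both terms of $\mathrm I(W;Z_\theta)=\mathrm I(X;Z_\theta)-\mathrm I(X;Z_\theta\mid W)$. This yields
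\[
\frac d{d\theta}\mathrm I(W;Z_\theta)=\tfrac12\,\E\bigl[\|A_1v\|^2-\|A_0v\|^2\bigr],\qquad v=\E[X\mid Z_\theta,W]-\E[X\mid Z_\theta].
\]
Take $X'$ conditionally independent of $(W,X)$ given $Z_\theta$. Then $v=\E[X-X'\mid Z_\theta,W]$, so $v\in\rho\conv(S_T)$ with $\rho=\E[\|X-X'\|\mid Z_\theta,W]$. By \eqref{eq:quadratic} and \eqref{eq:replica}, the derivative is at most $128\gamma^2\bar\kappa/\eta\le\epsilon^2$. Integrating over $\theta$ in each of the two cases completes the proof. \hfill$\square$

\begin{lemma}\label{lem:derivative}
Let $X$ take finitely many values, and let $Z=(\sqrt{a_0}A_0X+\xi_0,\sqrt{a_1}A_1X+\xi_1)$ with $a_0,a_1>0$. Set $\mu=\E[\sigma\mid Z]$ and $v=\Cov(\sigma,X\mid Z)$. For any smooth $\phi$ and $j\in\{0,1\}$,
\[
\frac{\partial}{\partial a_j}\E\phi(\mu)=\tfrac12\,\E\bigl[\phi''(\mu)\|A_jv\|^2\bigr].
\]
\end{lemma}
\begin{proof}
Rescale the $j$th component to $y=A_jX+\sqrt\tau\,\xi_j$, where $\tau=1/a_j$. Let $p_\pm$ be the joint density of the two components given $\sigma=\pm1$, and let $p=(p_++p_-)/2$. Both $p$ and $p\mu=(p_+-p_-)/2$ solve the heat equation $\partial_\tau=\frac12\Delta_y$. The chain rule then gives
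\[
\bigl(\partial_\tau-\tfrac12\Delta_y\bigr)\bigl(p\,\phi(\mu)\bigr)=-\tfrac12\,p\,\phi''(\mu)\|\nabla_y\mu\|^2 .
\]
Differentiating Bayes' formula gives $\nabla_y\mu=A_jv/\tau$. Since $p$ is a finite Gaussian mixture and $\mu$ has bounded derivatives in $y$, we may differentiate under the integral, and the Laplacian term integrates to zero. Hence $\partial_\tau\E\phi(\mu)=-\E[\phi''(\mu)\|A_jv\|^2]/(2\tau^2)$. The claim follows because $d\tau/da_j=-\tau^2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:manifold}: manifolds}

The upper bound follows from Theorem~\ref{thm:uniform} with $t=2$, together with Proposition~\ref{prop:kappa}(iii).

For the lower bound, let $n=2^{r-1}$. By comparing volumes, $\B_r$ contains points $z_0,\dots,z_n$ at mutual distance at least $1/2$. Fix a smooth function $b$ with $b(0)=1$ that vanishes on $[1/25,\infty)$. The functions $\beta_i(x)=b(\|x-z_i\|^2)$ have disjoint supports. Define $\Phi:\B_r\to\R^r\times\R^n$ by
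\[
\Phi(x)=\Bigl(x-z_0+\sum_{i=1}^n\beta_i(x)(z_0-z_i),\ \beta_1(x),\dots,\beta_n(x)\Bigr).
\]
At most one $\beta_i$ is nonzero near any point, so the first two derivatives of $\Phi$ are bounded by an absolute constant. Write $\Phi(x)-\Phi(x')=(u,w)\in\R^r\times\R^n$. Then $x-x'=u-\sum_iw_i(z_0-z_i)$, and $w$ has at most two nonzero entries. Therefore
\[
\|x-x'\|\le\|u\|+2\sqrt2\,\|w\|\le3\|\Phi(x)-\Phi(x')\|.
\]
So $M=\Phi(\B_r)$ is $(1,K_0)$-regular for an absolute constant $K_0$. It contains $\Phi(z_0)=0$ and the orthonormal vectors $\Phi(z_i)=(0,e_i)$, and the claim follows from Theorem~\ref{thm:lower}. \hfill$\square$

\section{Proofs of results from Section~\ref{sec:pair}}

\subsection{Proof of Theorem~\ref{thm:pair}: a fixed pair of distributions}

We may take $h=1$. We may also assume $k\ge C_0(s+t)^2$ for a large constant $C_0$, since otherwise the claim is trivial.

It suffices to treat finitely supported $P$ and $Q$. To see this, move the mass outside a large ball to a point of $T$, and round the remaining mass to a fine grid. This gives finitely supported approximations that converge weakly and whose parameter is at most $2s$. The corresponding distances converge for each $G$, so the tail bound passes to the limit by Fatou's lemma.

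We use the notation of Appendix~\ref{app:uniform}. Write $X=\tilde X+R$, where $\tilde X$ is a nearest point of $T$. Then $\E\|R\|^2\le s$.

\paragraph{Concentration around the mean.}
Let $\mathcal G$ be the set of matrices satisfying the conclusion of Lemma~\ref{lem:good} below. Since $\Sigma(A/\sqrt2)\preceq\Sigma(A/\sqrt3)$, Lemma~\ref{lem:perturb} shows that $F$ is $7$-Lipschitz on $\mathcal G$ in the Frobenius norm. Extend its restriction to a $7$-Lipschitz function $\tilde F$ on all $k\times d$ matrices, with values in $[0,1]$. Then $\tilde F(G)=F(G)$ except with probability $6e^{-ck}$, so their means differ by at most $6e^{-ck}$. Applying \eqref{eq:conc} to $\pm\tilde F$, we find that
\[
|F(G)-\E F(G)|\le C(1+t)/\sqrt k
\]
except with probability $2e^{-t^2}+6e^{-ck}\le8e^{-t^2}$.

\paragraph{The mean.}
It remains to show that $|\E F(G)-F(I)|\le Cs/\sqrt k$. Split the rows of $\sqrt k\,G$ into two standard Gaussian matrices $\Gamma_1,\Gamma_2$, with $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$ rows. Let $a_j=k_j/k\ge1/3$. With independent noise vectors, define
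\[
W_j=\bigl(\Gamma_j,\ \Gamma_jX/\sqrt k+\xi_j\bigr),\qquad Z_j=\sqrt{a_j}\,X+\xi_j' .
\]
Then $\E F(G)=\Adv(W_1,W_2)$, because $G$ is independent of $(\sigma,X)$. By sufficiency, $F(I)=\Adv(Z_1,Z_2)$.

Let $\bar X=\E[X\mid W_1]$, and subtract $\Gamma_2\bar X/\sqrt k$ from the second entry of $W_2$. This is an invertible transformation of $(W_1,W_2)$. Given $(\sigma,X,W_1)$, the transformed $W_2$ has the law $\mathsf R_x$ of Lemma~\ref{lem:regression} below, with $k_2$ rows and $x=\sqrt{a_2}(X-\bar X)$. If we replace this law by $\mathsf S_x$, the observation becomes equivalent to $(W_1,x+\xi_2')$, and hence to $(W_1,Z_2)$. Therefore
\[
|\Adv(W_1,W_2)-\Adv(W_1,Z_2)|\le2\,\E\min\Bigl\{1,\frac{2(1+\|X-\bar X\|^2)}{\sqrt{k_2}}\Bigr\}\le\frac{Cs}{\sqrt k}+12e^{-ck_1},
\]
where the last step applies Lemma~\ref{lem:good} to $\Gamma_1/\sqrt{k_1}$.

The same argument, with $\bar X=\E[X\mid Z_2]$, compares $(W_1,Z_2)$ with $(Z_1,Z_2)$. In this case $\E\|X-\bar X\|^2\le Cs$ follows directly from Lemma~\ref{lem:ls}. Adding the two errors completes the proof. \hfill$\square$

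\begin{lemma}\label{lem:good}
In the setting above, for any number of rows $k\ge Cs^2$, with probability at least $1-6e^{-ck}$,
\[
\tr\Sigma(G/\sqrt3)\le Cs\qquad\text{and}\qquad\|\Sigma(G/\sqrt3)\|_{\rm op}\le12 .
\]
\end{lemma}
\begin{proof}
Let $\Omega=\E RR^\top$ and $V=\Omega^{1/2}\B_d+41\sqrt s\,\conv(S_T)$. This is a fixed symmetric convex set with $\E\sup_{v\in V}\langle\xi,v\rangle\le42s$. With probability at least $1-6e^{-ck}$, all of the following hold:
\begin{enumerate}[label=(\alph*)]
\item $\|Gu\|\ge1/2$ for all unit vectors $u\in V$, and in particular for all $u\in S_T$;
\item $\kappa(GT)\le16s$;
\item $\|G\Omega^{1/2}\|_{\rm F}^2\le4s$.
\end{enumerate}
Here (a) follows from \eqref{eq:deviation} and (b) from Lemma~\ref{lem:random}, each with $t$ a small multiple of $\sqrt k$. Item (c) follows from \eqref{eq:conc}, since $\|G\Omega^{1/2}\|_{\rm F}$ is $\sqrt s$-Lipschitz and has mean at most $\sqrt s$.

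Fix such a $G$, and let $A=G/\sqrt3$ and $Z=AX+\xi$. Lemma~\ref{lem:ls}, with $a^2=1/12$, gives an estimator $\hat X$ with
\[
\E\|\hat X-\tilde X\|^2\le96\,(16s+4s/3)\le41^2s .
\]
Since $\E\|R\|^2\le s$, this proves the trace bound.

Next, let $u$ be a unit eigenvector of $\Sigma(A)$ with eigenvalue $\lambda\ge1$. Set $\omega=\langle X-\E[X\mid Z],u\rangle/\sqrt\lambda$, so that $\E\omega^2=1$ and $\E[\omega\mid Z]=0$. Then
\[
\sqrt\lambda\,u=\E[\omega X]=\E[\omega R]+\E[\omega(\tilde X-\hat X)].
\]
By Cauchy--Schwarz, the first term lies in $\Omega^{1/2}\B_d$ and the second lies in $41\sqrt s\,\conv(S_T)$. Thus $\sqrt\lambda\,u\in V$. It follows that $u\in V$, so $\|Au\|^2\ge1/12$ by (a).

On the other hand, $Z$ itself estimates $AX$ with error covariance $I$. Therefore
\[
\lambda(Au)(Au)^\top\preceq A\,\Sigma(A)A^\top\preceq I,
\]
which gives $\lambda\le12$.
\end{proof}

\begin{lemma}\label{lem:regression}
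Let $\Gamma_0$ be a standard Gaussian $k\times d$ matrix, independent of $\xi\in\R^k$. For $x\in\R^d$, define two laws for a pair $(\Gamma,y)$:
\[
\mathsf R_x:\ (\Gamma,y)=\bigl(\Gamma_0,\ \Gamma_0x/\sqrt k+\xi\bigr),\qquad\mathsf S_x:\ (\Gamma,y)=\bigl(\Gamma_0+\xi x^\top/\|\xi\|,\ \xi\bigr).
\]
Then $\dtv(\mathsf R_x,\mathsf S_x)\le2(1+\|x\|^2)/\sqrt k$. Moreover, observing a draw from $\mathsf S_x$ is equivalent to observing a draw from $\cN(x,I)$ together with independent noise whose law does not depend on $x$.
\end{lemma}
\begin{proof}
Let $e=y/\|y\|$. Under $\mathsf S_x$, the vector $\Gamma^\top e$ has law $\cN(x,I)$. It is independent of $(y,(I-ee^\top)\Gamma)$, whose law does not depend on $x$. Together these determine $(\Gamma,y)$, which proves the last claim.

For the TV bound, we may assume $0<\|x\|^2\le\sqrt k$. Let $\nu=1+\|x\|^2/k$ and $g=\Gamma x/\|x\|$. Under both laws, the restriction of $\Gamma$ to $x^\perp$ is standard Gaussian and independent of $(y,g)$. Gaussian conditioning gives
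\begin{align*}
\mathsf R_x:&\quad y\sim\cN(0,\nu I_k),\qquad g\mid y\sim\cN\bigl(\|x\|\,y/(\nu\sqrt k),\ I_k/\nu\bigr),\\
\mathsf S_x:&\quad y\sim\cN(0,I_k),\qquad\ \ g\mid y\sim\cN\bigl(\|x\|\,y/\|y\|,\ I_k\bigr).
\end{align*}
By Pinsker's inequality, $\dtv(\cN(0,\nu I_k),\cN(0,I_k))\le(\nu-1)\sqrt{k/8}$. By scaling, the same bound holds for the covariances $I_k/\nu$ and $I_k$. Using \eqref{eq:gauss} for the conditional means, we obtain
\[
\dtv(\mathsf R_x,\mathsf S_x)\le\frac{\|x\|^2}{\sqrt{2k}}+\frac{\|x\|}{\sqrt{2\pi}}\,\E\Bigl|\frac{\|\xi\|}{\sqrt{\nu k}}-1\Bigr| .
\]
The last expectation is at most $\sqrt{2/k}+(\nu-1)\le3/\sqrt k$, and the claim follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:family}: finitely many mixtures}

\paragraph{Upper bound.}
If $\epsilon<1/(nN)$, the atoms span a space of dimension at most $nN\le\epsilon^{-2}$, and we use a linear isometry on that space. So assume $\epsilon\ge1/(nN)$.

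For a pair $P,Q$ in the family, both $\dtv^h(P,Q)$ and $\dtv^h(GP,GQ)$ are nonincreasing in $h$, with values in $[0,\dtv(P,Q)]$. For each positive multiple of $\epsilon/2$ below $\dtv(P,Q)$, choose a bandwidth at which $\dtv^h(P,Q)$ takes that value. If the two curves are within $\epsilon/2$ at these bandwidths, then they are within $\epsilon$ at all bandwidths.

This leaves at most $2N^2/\epsilon$ triples $(P,Q,h)$ to control. Apply Theorem~\ref{thm:pair} to each, with $T$ a set of at most $2n$ points containing the two supports, and with $t^2=\log(32N^2/\epsilon)\le C\log(nN)$. Here $s\le1+4\log(2n)$. A union bound shows that $G$ succeeds with probability at least $1/2$.

\paragraph{Lower bound.}
As before, taking $c$ small makes $n$ large. Theorem~\ref{thm:lower}, with $\lfloor\sqrt{n-2}\rfloor$ in place of $n$, gives $k^*\ge c\epsilon^{-2}\log^2n$.

For the other term, we use the following consequence of the main theorem of \citet{LN}. For large $N$ and $N^{-1/4}\le\epsilon'\le1/2$, there is an $N$-point Euclidean set such that every map into $\R^k$ preserving its squared distances within a factor $1\pm\epsilon'$ has $k\ge c\log N/\epsilon'^2$. Consider the point masses on such a set. We have $\dtv^h(\delta_x,\delta_y)=\PP\{|\cN(0,1)|\le\|x-y\|/(2h)\}$. Taking $h=\|x-y\|$ shows that a $(0,\epsilon)$-embedding preserves squared distances within a factor $1\pm C\epsilon$. With $\epsilon'=C\epsilon$, this gives $k^*\ge c\epsilon^{-2}\log N$. \hfill$\square$

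\section{Proofs of results from Section~\ref{sec:inference}}

\subsection{Proof of Theorem~\ref{thm:ucb}: validity of the projected bound}

By \citet[Theorem 3.1]{HB}, with probability at least $1-\alpha/2$,
\[
\dtv^h(P,Q)\le\dtv^h(\Ph_n,\Qh_m)+\sqrt{\frac{\log(2/\alpha)}2\Bigl(\frac1n+\frac1m\Bigr)}.
\]
Condition on the data, and apply Theorem~\ref{thm:pair} to $\Ph_n,\Qh_m$, with $T$ a set of $n+m$ points containing the data and $t^2=\log(16/\alpha)$. With probability at least $1-\alpha/2$, the projected and unprojected empirical distances differ by at most the last term of $\hat U$. A union bound completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:certifiable}: certifiable distributions are low-dimensional}

We may take $h=1$. Let $N=16n^2$, $\rho^2=32\log N$ and $\delta=\epsilon+1/n$.

\paragraph{Proof of part (i).}
We start with the sample--resample construction used in the hardness results of \citet{HB}. Let $\Ph_N$ and $\Ph_N'$ be independent empirical distributions of $N$ draws from $P$, and draw the two samples of size $n$ from $\Ph_N$ and $\Ph_N'$. Some index is drawn twice with probability at most $n^2/N=1/16$. Conditionally on no repetition, the data are i.i.d.\ from $P$. Hence $\hat U\le\epsilon$ with probability at least $7/16$. Since $\hat U$ is valid at level $3/4$ conditionally on $(\Ph_N,\Ph_N')$,
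\begin{equation}\label{eq:resample}
\PP\bigl\{\dtv^{h,k_0}(\Ph_N,\Ph_N')\le\epsilon\bigr\}\ge3/16 .
\end{equation}

Let $T$ be the support of $\Ph_N'$, and let $B=\{x:\dist(x,T)>\rho\}$. For $x\in B$ and $x'\in T$, with $G$ having $k_0<\infty$ rows,
\[
\E\,e^{-\|G(x-x')\|^2/8}\le\Bigl(1+\frac{\rho^2}{4k_0}\Bigr)^{-k_0/2}\le e^{-\rho^2/16}=N^{-2},
\]
because $\rho^2\le4k_0$. For $k_0=\infty$, the same bound holds with the identity in place of $G$.

Now $1-\dtv$ is the integral of the minimum of the two densities. We bound the contribution of the atoms of $\Ph_N$ outside $B$ by their mass, and that of the remaining atoms by \eqref{eq:overlap}. This gives
\[
\dtv^{h,k_0}(\Ph_N,\Ph_N')\ge\Ph_N(B)-1/N .
\]
By Hoeffding's inequality, applied conditionally on $T$, we have $\Ph_N(B)\ge P(B)-N^{-1/2}$ except with probability $e^{-2}<3/16$. Together with \eqref{eq:resample}, this shows that some realization of $T$ satisfies $P(B)\le\epsilon+1/N+N^{-1/2}\le\delta$.

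\paragraph{Proof of part (ii).}
Fix this $T$, and partition the complement of $B$ into cells $C_x$, $x\in T$, with each $C_x$ within distance $\rho$ of $x$. For a sample $X_1,\dots,X_{n'}$ from $P$, apply \eqref{eq:average} to the functions $\varphi_{X_i}\mathbf 1\{X_i\in C_x\}$, with $z=x$. Summing over the cells gives
\[
\E\,\dtv^h(\Ph_{n'},P)\le P(B)+\frac12\sum_{x\in T}\sqrt{\frac{P(C_x)\,e^{\rho^2}}{n'}}\le\delta+\sqrt{\frac{N^{33}}{n'}} .
\]
The last term is at most $1/n$ once $n'\ge n^C$.

\paragraph{Proof of part (iii).}
Let $T$ be the union of the sets given by part (i) for $P$ and for $Q$, with a second point added if necessary. Form $P'$ and $Q'$ by moving all mass farther than $\rho$ from $T$ onto $T$. Then $\dtv(P,P')\le\delta$ and $\dtv(Q,Q')\le\delta$. So the projected and unprojected distances each change by at most $2\delta$. Theorem~\ref{thm:pair} applies to $P',Q'$ with $s\le C\log n$, and integrating its tail bound completes the proof. \hfill$\square$

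\end{document}
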